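\documentclass[twocolumn,aps]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}
\frenchspacing
\title{Growing Barab\'asi Queues with Bounded Feedback:\\ the Largest Waiting-Time Exponent is 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the $\tau^{-3/2}$ waiting-time law of the growing Barab\'asi queue can be improved when the number $m_t\ge2$ of new tasks may depend on the past. Priorities remain independent and uniform, and the highest one is always executed. If $m_t$ is bounded, the long-run fraction of executed tasks that waited more than $T$ steps is at least $c/T$, whatever the feedback. An explicit rule with $m_t\in\{2,3\}$ attains this order, so the largest waiting-time exponent is $2$. All exponents between $3/2$ and $2$ also occur. If $m_t$ is bounded only in time average, the mean waiting time is still infinite, and the slowest possible growth of the mean truncated at $T$ is the iterated logarithm $\ln^*T$. For bounded $m_t$, the fastest possible $L^1$ relaxation of the priority histogram to a step function is of order $(\ln t)/t$.
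\end{abstract}
\maketitle

Priority queues offer a simple explanation of the broad {\em waiting time distributions} (WTD), $P_W(\tau)\sim\tau^{-\alpha}$, found in human activity \cite{bara}. When tasks arrive faster than they are executed, a threshold priority $p_c$ emerges, and the tasks just above it produce the exponent $\alpha=3/2$ \cite{GL}. Gabrielli and Caldarelli \cite{GC} studied the case in which each executed task generates $m\ge2$ new ones, and identified it with Invasion Percolation (IP) on a Cayley tree \cite{NW}. They obtained $\alpha=3/2$, argued that this value survives independent fluctuations of $m$ with finite variance, and found a slow approach to stationarity. Independent arrivals with infinite variance give $\alpha\le3/2$ \cite{MKK}, and for Poisson arrivals the queue near $p_c$ has a Brownian scaling limit \cite{FS}. The value $3/2$ has also been reported for feedback that drives a queue to heavy traffic \cite{BH}. A $\tau^{-2}$ law is known for the list of fixed length, but as a transient \cite{GC07}.

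If new tasks are consequences of executed ones, their number may well depend on what has happened so far. Here we ask how much such feedback can shorten the waiting times. We first prove lower bounds that hold for every rule, with no Markov or stationarity assumption. We then construct rules that attain them. Lastly we do the same for the speed of relaxation.

The closest earlier results come from the control of queues. Giving a queue a positive drift below a set point and a negative drift above it is a known way to obtain logarithmic delays \cite{Neely}, and our construction borrows this idea. Qu and Varma \cite{QV} consider a birth-death queue with unit service rate and length-dependent arrival rate at most $\lambda_{\max}>1$. They show that the least mean length compatible with an idle fraction $\epsilon$ grows as $\log_{\lambda_{\max}}(1/\epsilon)$. These works bound a mean, for a policy designed for one value of $\epsilon$. In our problem a single rule must serve all distances from $p_c$ at once, and we bound the tail of the WTD at every $T$, which a bound on the mean does not do. We know of no earlier counterpart of the $\ln^*T$ law.

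The model is the following. The list is initially empty. At step $t=1,2,\dots$, a number $m_t\ge2$ of tasks enter it, and then the task of highest priority is executed. The priorities $U_1,U_2,\dots$, in order of entry, are independent and uniform on $[0,1]$. A {\em rule} chooses $m_t$ as any function of the priorities that entered before step $t$ and of independent auxiliary randomness. In IP language, the number of children of a site is decided when the site is invaded. We put $A_t=m_1+\dots+m_t$. A rule is {\em $M$-bounded} if $m_t\le M$ always. It has {\em linear growth} if $\limsup A_t/t\le\bar m$ almost surely for a constant $\bar m$.

Let $X_t$ be the priority of the task executed at step $t$, and $\tau_t$ its execution step minus its entry step. The threshold is $p_c=\liminf X_t$. For $x<1/2$, the number of tasks above $x$ that have entered by step $t$ eventually exceeds $t$, so $p_c\ge1/2$. Let $F_N(T)$ be the fraction of steps $t\le N$ with $\tau_t>T$. For a general rule $F_N$ need not converge, so $F$ will denote {\em any} pointwise limit along a subsequence $N\to\infty$. The mean of $\min(\tau,T)$ is then
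\[
\Lambda(T)=\sum_{k=0}^{T-1}F(k)\,.
\]
We say that the exponent is $\alpha$ if $F(T)\asymp T^{1-\alpha}$, meaning that the ratio of the two sides stays between positive constants. Below, $c$ and $C$ are positive constants that depend only on the fixed parameters, and $\av{\cdot}$ is the expectation.

For $1/2\le p<1-1/M$, define $\rho\in(0,1)$ and $\kappa$ by
\be
\rho=[p+(1-p)\rho]^M,\qquad \kappa=1/\ln(1/\rho)\,.
\label{rho}
\ee
Thus $1-\rho$ is the probability that the sites with priority above $p$ connect the root to infinity on the Cayley tree of branching ratio $M$. We write $\ln^*T$ for the number of times the logarithm must be applied to $T$ to reach a value $\le1$. Our results are the following; the first three hold almost surely.

1) {\em For every $M$-bounded rule and every $T\ge1$,}
\be
F(T)\ge\frac{1}{8M(2^M+1)(T+1)}\,.
\label{r1}
\ee
{\em Hence $\alpha\le2$. If $1/2\le p<1-1/M$, then on the event $p_c\ge p$ we also have}
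\be
\Lambda(T)\ge\kappa\ln T-C\,.
\label{r2}
\ee

2) {\em Let $M\ge3$ and $1/2<p<1-1/M$. Let $H_t$ be the number of pending tasks above $p$ minus the number of executed tasks below $p$, after step $t$. Under the counter rule}
\be
m_{t+1}=\begin{cases}2&\mbox{if }H_t\ge0,\\ M&\mbox{if }H_t<0,\end{cases}
\label{rule}
\ee
{\em we have $p_c=p$, $F_N$ has a nonrandom limit, and}
\be
F(T)\asymp1/T\,,\qquad\Lambda(T)=\kappa\ln T+O(1)\,.
\label{r3}
\ee
{\em Every $\alpha\in(3/2,2)$ is the exponent of a randomized rule with $m_t\in\{2,M\}$ and the same threshold.}

3) {\em For every rule with linear growth,}
\be
\Lambda(T)\ge\ln^*T-C\,.
\label{r4}
\ee
{\em For each $p\in(1/2,1)$ there is a rule with linear growth, $p_c=p$ and $\Lambda(T)=\ln^*T+O(1)$.}

4) {\em Let $\phi(x,t)$ be the mean histogram of the pending priorities, normalized to unit mass. For $p\in(0,1)$ let}
\[
d_t=\int_0^1dx\,\left|\phi(x,t)-p^{-1}\theta(p-x)\right|
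\]
{\em be its distance from the step function. For every $M$-bounded rule, every $p$ and all large $N$,}
\be
\frac1N\sum_{t\le N}t\,d_t\ge c\ln N\,.
\label{r5}
\ee
{\em The counter rule with threshold $p$ has $d_t=O[(\ln t)/t]$.}

As an example take $M=3$ and $p=3/5$. Choosing between $m_t=2$ and $m_t=3$ with a fair coin gives this threshold and $\alpha=3/2$. The counter rule uses the two values with the same frequencies, but gives $\alpha=2$, with $\rho=(5\sqrt7-11)/4$ and $\kappa\simeq1.71$. Some restriction on growth is needed in 3): for $m_t=(t+1)!$ the executed task is a new one with probability tending to one.

We begin with a balance equation from which Eqs.~(\ref{r1}), (\ref{r2}) and (\ref{r4}) all follow. A general rule can make the effective threshold drift, so we count tasks above a level that follows this drift. Assume linear growth, fix $T\ge1$ and $p\in[1/2,1)$, and work on the event $p_c\ge p$. The choice $p=1/2$ is always allowed. Let $1/\epsilon\ge8$ be an integer and consider the grid of points $p+j\epsilon<1$, $j\ge-1$. There is a finite $t_0$ such that $X_t>p-\epsilon$ for all $t>t_0$. For $t_0<t\le N$ let $y_t$ be the grid point with
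\be
y_t<\min_{t\le s\le N}X_s\le y_t+\epsilon\,.
\label{level}
\ee
Since $y_t$ is nondecreasing, it divides $(t_0,N]$ into at most $1/\epsilon$ intervals of constancy, which we call {\em epochs}. We write $\{\cdot\}$ for the arithmetic mean over $t_0<t\le N$. The symbol $o(1)$ denotes terms that vanish, at fixed $T$, when first $N\to\infty$ along the subsequence defining $F$ and then $\epsilon\to0$. We abbreviate $F=F(T)$ and $\Lambda=\Lambda(T)$.

The epochs depend on the future, but laws of large numbers still apply to them. Indeed, if a sequence has partial sums $o(N)$, then its sums over all subintervals of $[1,N]$ are $o(N)$ uniformly. We may therefore apply a strong law at each of the finitely many grid points and add up the epochs. The same holds for sums over tasks, because $A_N=O(N)$.

Call a task entering at step $t\in(t_0,N]$ {\em relevant} if its priority exceeds $y_t$. By Eq.~(\ref{level}), every task executed by step $N$ is relevant, apart from the finitely many that entered by $t_0$. Conversely, a task entering at $t$ with priority above $y_t+\epsilon$ is executed by step $N$, since a lower one is executed at some step in $[t,N]$. So at most $\epsilon A_N+o(N)$ relevant tasks are pending after step $N$.

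Let $J_t(x)$ be the number of tasks above $x$ entering at step $t$. Let $Z_t(x)$ be the number of tasks above $x$ that entered during $(t-T,t]$ and are pending after step $t$. At step $t$ write $J=J_t(y_t)$, $Z=Z_{t-1}(y_t)$ and $Z'=Z_t(y_t)$. As $X_t>y_t$,
\be
Z'=Z+J-1+I-G\,.
\label{bal}
\ee
Here $I$ is the indicator of $\tau_t>T$, and $G$ counts the tasks above $y_t$ that entered at step $t-T$ and are pending after step $t$. Because $y_t$ is nondecreasing, all but finitely many of the tasks counted by $Z$ or $G$ are relevant. A task with waiting time $\tau$ is counted by $Z$ at most $\min(\tau,T)$ times, as in Little's law \cite{Little}. It is counted by $G$ at most once, and only if $\tau>T$. Therefore
\be
\{I\},\{G\}\le F+o(1)\,,\qquad\{Z\}\le\Lambda+o(1)\,.
\label{means}
\ee
We also have two averaging rules for a bounded function $f$. (i) $\{f(Z')\}=\{f(Z)\}+o(1)$, since the difference telescopes in each epoch. (ii) In $\{f(Z,J)\}$ we may, up to $o(1)$, average $J$ over the binomial law with parameters $m_t$ and $1-y_t$. This is the strong law for martingales with bounded increments, applied at each grid point.

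To prove Eq.~(\ref{r1}), put $R=M(T+1)$ and $\eta=1/(4R)$. Call task $i$ {\em isolated at level $x$} if $U_i$ lies in $(x,x+\eta(1-x)]$ and no other $U_j$ with $|j-i|\le R$ does. This has probability at least $\eta(1-x)(1-2R\eta)=\eta(1-x)/2$. By the ergodic theorem, the frequency of such tasks is at least $\eta/2$ times that of the tasks above $x$. There are at least $N-A_{t_0}$ relevant tasks, so at least $\eta N/2-o(N)$ tasks are isolated at the level $y_t$ of their entry step.

Among these, discard the ones that are pending after step $N$, were executed with $\tau>T$, or entered in the last $T+1$ steps of an epoch. At least $[\eta/2-F-o(1)]N$ remain. Suppose that one of them, isolated at level $x$, is executed at step $s$. A task counted by $Z_s(x)$ would have a priority between $x$ and that of the executed task, and an index within distance $R$ of it. Isolation excludes this, so $Z=0$ at step $s+1$, which lies in the same epoch. Writing $q_k=\{1[Z\le k]\}$, we have shown that
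\[
q_0\ge\eta/2-F-o(1)\,.
\]
By Eq.~(\ref{bal}), $Z=J=0$ forces $I=1$. As $y_t\ge1/2-\epsilon$, rule (ii) gives $F\ge2^{-M}q_0-o(1)$. Hence $(2^M+1)F\ge\eta/2$, which is Eq.~(\ref{r1}).

For Eq.~(\ref{r2}) we use two exponential test functions. For $0<r<1$ let
\[
w_r(x,m)=r^{-1}[x+(1-x)r]^m-1\,,
\]
so that $1+w_r$ is the binomial mean of $r^{J-1}$. Both $Z'$ and $Z+J-1$ are at least $-1$, so $|r^{Z'}-r^{Z+J-1}|\le(I+G)/r$. Rules (i) and (ii) and Eq.~(\ref{means}) give
\be
\left|\{r^Zw_r(y_t,m_t)\}\right|\le2F/r+o(1)\,.
\label{test}
\ee
Replacing $y_t$ by $\max(y_t,p)$ in $w_r$ costs only $O(\epsilon)$, and we do so. Put $\sigma=\sqrt\rho$, $u=w_\rho$ and $v=w_\sigma$. On the compact set $p\le x\le1$, $2\le m\le M$, Eq.~(\ref{rho}) shows that $0\le u\le1/\rho$ and that $u$ vanishes only at $(p,M)$. At that point
\[
1+v=\av{\rho^{(J-1)/2}}<\av{\rho^{J-1}}^{1/2}=1\,.
\]
Hence there are constants $B,\delta>0$ with $\delta\le Bu-v$ on the whole set. The Jensen and Cauchy--Schwarz inequalities and Eq.~(\ref{test}) now yield
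\begin{align*}
\delta\,\sigma^{\{Z\}}&\le B\{u\sigma^Z\}-\{v\sigma^Z\}\\
&\le B\sqrt{\{u\}\{u\rho^Z\}}+2F/\sigma+o(1)\\
&\le C\sqrt F+o(1)\,.
\end{align*}
With Eq.~(\ref{means}) this gives a closed inequality for the WTD,
\be
F(T)\ge c\,\rho^{\Lambda(T)}\,,
\label{closed}
\ee
where $c$ does not depend on $T$. Since $\Lambda(T+1)=\Lambda(T)+F(T)$,
\[
\rho^{-\Lambda(T+1)}-\rho^{-\Lambda(T)}\ge\rho^{-\Lambda(T)}F(T)/\kappa\ge c/\kappa\,.
\]
Summing over $T$ proves Eq.~(\ref{r2}).

To prove Eq.~(\ref{r4}) we drop the bound on $m_t$. If $Z\le k$ and $J=0$, then $Z'\le k-1$ or $I=1$. Since $y_t\ge3/8>1/e$, the averaging rules and Jensen's inequality give, with $q_{-1}=0$,
\[
q_{k-1}+F+o(1)\ge\{1[Z\le k]e^{-m_t}\}\ge q_ke^{-\{m_t\}/q_k}\,.
\]
By a diagonal argument, pass to limit values of all the $q_k$ as $N\to\infty$ and then $\epsilon\to0$. Put $a=\bar m+1$. Using $q\ge e^{-1/q}$ and Fatou's lemma we get
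\be
q_{k-1}+F\ge e^{-a/q_k}\,,\qquad\sum_{k\ge0}(1-q_k)\le\Lambda\,,
\label{tower}
\ee
where $e^{-a/0}=0$. If $F$ were zero, all the $q_k$ would vanish, contradicting $\Lambda\le T$. So we can set $z_{-1}=1/F$ and $z_k=\ln z_{k-1}$. We claim that $q_k\le2a/z_k$ as long as $z_{k-1}\ge(2a+1)^2$. Indeed, by induction,
\[
q_{k-1}+F\le(2a+1)/z_{k-1}\le z_{k-1}^{-1/2}\,,
\]
and Eq.~(\ref{tower}) gives the claim. It applies to at least $\ln^*(1/F)-C$ indices $k\ge0$. For these $z_{k-1}\ge2z_k\ge2$, so their $q_k$ add up to at most $4a$. Thus $\Lambda\ge\ln^*(1/F)-C$. For large $T$ this gives Eq.~(\ref{r4}) when $F\le1/\ln T$. Otherwise $\Lambda\ge TF\ge T/\ln T$, which is stronger.

We now construct rules that attain these bounds. Let $n_t(x)$ be the number of pending tasks above $x$ after step $t$, and $b_t(x)$ the number of executed tasks below $x$. Put $S_t(x)=\sum_{s\le t}[J_s(x)-1]$. From $n_t=\max(n_{t-1}+J_t-1,0)$ we have
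\be
n_t(x)=S_t(x)+b_t(x)\,,\quad b_t(x)=-\min_{0\le s\le t}S_s(x)\,.
\label{lindley}
\ee
In particular $H_t=S_t(p)$, and $H$ falls by at most one per step. For constant $m$ and $p=p_c$, $H$ is an unbiased random walk, which is the origin of the exponent $3/2$. Our rules confine it near zero.

Fix $p\in(1/2,1)$, integers $\mu_1\le\mu_2\le\dots$ with $\mu_1(1-p)>1$, and the law of an integer $K\ge1$. The dynamics is a sequence of independent, identically distributed {\em cycles}. Each starts at $H=0$, draws a fresh $K$, and has three stages:\\
(a) use $m=2$ until $H=-K$;\\
(b) use $m=\mu_k$ whenever $H=-k$, until $H\ge0$;\\
(c) if $H>0$, use $m=2$ until $H=0$.\\
The counter rule is the case $K=1$, $\mu_k=M$. Let $\ell$ be the duration of a cycle and $\Delta=-\min H$ its depth.

Stages (a) and (c) are first passages of a walk with bounded steps and negative drift, over distances $K$ and at most $\mu_\Delta$ respectively. Stage (b) is no longer than the first passage over distance $K$ of a walk with positive drift, obtained by counting only the first $\mu_1$ tasks of each step. Such a passage over distance $k$ has second moment $O(k^2)$. Hence $\av{\ell^2}<\infty$ provided that
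\be
\av{K^2}<\infty\,,\qquad\av{\mu_\Delta^2}<\infty\,,
\label{mom}
\ee
which will hold in all our examples.

Under Eq.~(\ref{mom}), $H_t=o(t)$. It follows that $A_t/t\to\bar m=1/(1-p)$ and $S_t(x)/t\to\bar m(p-x)$. By Eq.~(\ref{lindley}), $b_t(x)$ stays bounded for $x<p$, while $b_t(p+\epsilon)/t\to\bar m\epsilon$ for $0\le\epsilon\le1-p$. So $p_c=p$.

The convergence of $F_N$ follows from Loynes' construction \cite{Loynes}. Extend the sequence of cycles to negative times. For $x>p$, the times at which $S_t(x)$ is minimal over its entire past are unbounded in both directions. Starting with an empty list at these times defines an evolution of the tasks above $x$ that is stationary and ergodic under shifts of the cycles. The actual evolution agrees with it after the first positive such time. Thus the frequency of steps with $X_t>x$ and $\tau_t>T$ converges to a constant. The steps with $X_t\le x$ have frequency $\bar m(x-p)$, so letting $x\downarrow p$ shows that $F_N(T)$ has a nonrandom limit.

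To bound $\Lambda$, take $0<\epsilon\le1-p$. The waiting times of the tasks above $p+\epsilon$ executed by step $N$ add up to at most $\sum_{t\le N}n_t(p+\epsilon)$. Therefore
\be
\Lambda(T)\le\bar m\epsilon T+\limsup_{N\to\infty}\frac1N\sum_{t\le N}n_t(p+\epsilon)\,.
\label{little}
\ee
By Eq.~(\ref{lindley}), $n_t(p+\epsilon)=\max_{s\le t}[H_t-H_s-\nu(s,t)]$, where $\nu(s,t)$ counts the tasks entering during $(s,t]$ with priority in $(p,p+\epsilon]$. Mark a cycle if its first task has such a priority, which happens with probability $\epsilon$. Let $\nu_{ji}$ be the number of marked cycles strictly between cycles $j$ and $i$. Within a cycle, $-H$ is at most the elapsed time and $H$ is at most the remaining time. For $t$ in cycle $i$ we thus get
\[
n_t(p+\epsilon)\le\ell_i+Y_i\,,\quad Y_i=\sup_{j<i}\max(\Delta_j-\nu_{ji},0)\,,
\]
where $j$ runs over the two-sided sequence. As $Y_i$ is independent of cycle $i$, the ergodic theorem bounds the last term of Eq.~(\ref{little}) by $\av{\ell^2}/\av\ell+\av Y$. Moreover $\nu_{ji}$ is binomial and independent of $\Delta_j$, and $\sum_{j<i}P(\nu_{ji}=n)=1/\epsilon$ for each $n\ge0$. A union bound on $P(Y\ge k)$ gives
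\be
\Lambda(T)\le C+\bar m\epsilon T+\sum_{k\ge1}\min\Big[1,\frac1\epsilon\sum_{n\ge k}P(\Delta\ge n)\Big].
\label{upper}
\ee
We apply this estimate to three choices of $K$ and $\mu_k$.

If $\mu_k=M$, then Eq.~(\ref{rho}) makes $\rho^{H_t}$ a martingale during stage (b). The maximal inequality gives
\be
P(\Delta\ge K+n\,|\,K)\le\rho^n\,.
\label{depth}
\ee
For the counter rule, Eq.~(\ref{upper}) with $\epsilon=(1-p)/T$ then reads $\Lambda(T)\le\kappa\ln T+C$, which matches Eq.~(\ref{r2}). Since $F$ is nonincreasing,
\[
TF(2T)\le\Lambda(2T)-\Lambda(T)\le C\,.
\]
Together with Eq.~(\ref{r1}) this proves Eq.~(\ref{r3}).

For $3/2<\alpha<2$, keep $\mu_k=M$ and take $P(K\ge k)=k^{-\beta}$ with $\beta=1/(2-\alpha)>2$. Then Eq.~(\ref{mom}) holds, and Eq.~(\ref{depth}) gives $P(\Delta\ge n)\le Cn^{-\beta}$. The sum in Eq.~(\ref{upper}) is at most $C\epsilon^{-1/(\beta-1)}$. Choosing $\epsilon=(1-p)T^{1/\beta-1}$ we find $\Lambda(T)\le CT^{1/\beta}$.

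For the reverse inequality, let $V_t$ count the tasks pending after step $t$ that are executed during $(t,t+T]$. Then $\sum_{t\le N-T}V_t\le\sum_{t\le N}\min(\tau_t,T)$. Outside a set of $t$ of zero frequency, no task below $p$ is executed in this window, and in that case $V_t\ge H_t-H_s$ for every $s$ in the window. Let a cycle start at $t$, let $T$ be large, and put $n=\lfloor T/(4\av\ell)\rfloor$. The next $n$ cycles end by $t+T$ with probability at least $3/4$. One of them has $K\ge\lfloor n^{1/\beta}\rfloor$ with probability at least $1-1/e$. Both events occur with probability above $1/3$, so the ergodic theorem gives $\Lambda(T)\ge\lfloor n^{1/\beta}\rfloor/(3\av\ell)$. Hence $\Lambda(T)\asymp T^{2-\alpha}$. Taking a large fixed integer $L$ in
\[
\frac{\Lambda(LT)-\Lambda(T)}{LT}\le F(T)\le\frac{\Lambda(T)}T
\]
gives $F(T)\asymp T^{1-\alpha}$, and 2) is proved.

For the rule in 3), take $K=1$ and
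\[
\mu_{k+1}=\lceil p^{-\mu_k/3}\rceil\,.
\]
Put $\gamma=\frac16\ln(1/p)$ and choose $\mu_1>1/(1-p)$ so large that $\gamma e^{\gamma\mu_1}\ge1$. By induction $\gamma\mu_{k+1}\ge e^{\gamma\mu_k}\ge2\gamma\mu_k$. So at most $\ln^*T+C$ of the $\mu_k$ are smaller than $T$. To reach depth $k+1$, a cycle must make a step from depth $k$ in which all $\mu_k$ new priorities are below $p$. Stage (b) has finite mean duration, and therefore
\[
P(\Delta\ge k+1)\le Cp^{\mu_k}\le8C\mu_{k+1}^{-3}\,.
\]
This implies Eq.~(\ref{mom}). With $\epsilon=(1-p)/T$, Eq.~(\ref{upper}) becomes
\[
\Lambda(T)\le C+\sum_{k\ge1}\min(1,CT\mu_k^{-3})\le\ln^*T+O(1)\,,
\]
which completes the proof of 3).

We finally turn to the approach to stationarity. The mean-field analysis of Ref.~\cite{GC} gives deviations of order $1/t$ in $\phi(x,t)$ at fixed $x\ne p_c$. Statement 4) shows that no bounded rule achieves this rate once the region near the threshold is included.

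Consider an $M$-bounded rule and any $p\in(0,1)$. The mean length of the list is $\lambda_t=\av{A_t}-t$, and $t\le\lambda_t\le Mt$. Let $D_t=\av{n_t(p)+b_t(p)}$. We first show that
\be
D_t-C\le\lambda_td_t\le2D_t\,.
\label{dist}
\ee
The priorities that have entered by step $t$ have constant mean density $\av{A_t}$. Hence $D_t$ is exactly the $L^1$ distance between $\lambda_t\phi$ and $\av{A_t}\theta(p-x)$. Rescaling the latter function to mass $\lambda_t$ moves it by at most $D_t$, which gives the upper bound. For the lower bound, note that
\[
D_t-2\av{b_t(p/2)}=\lambda_t\Big(\int_0^{p/2}-\int_{p/2}^p+\int_p^1\Big)\phi\,dx\,.
\]
The same combination of integrals vanishes for the step function, so the right side is at most $\lambda_td_t$. Also $\av{b_t(p/2)}$ is bounded, by Eq.~(\ref{lindley}), because $S_t(p/2)$ dominates a walk with $m=2$ and positive drift.

Now put $r=p^M/2$ and omit the argument $p$. Given the past, $r^{J_t-1}$ has mean at least $p^M/r=2$. Since $n_t=n_{t-1}+J_t-1+(b_t-b_{t-1})$,
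\[
\av{r^{n_t}}\ge2\av{r^{n_{t-1}}}-\av{b_t-b_{t-1}}/r\,.
\]
Summing, and using $r^{n_N}\le r^{n_0}=1$, gives $\sum_{t=1}^N\av{r^{n_t}}\le\av{b_N}/r$. The quantity $\bar D=N^{-1}\sum_{t\le2N}D_t$ bounds both $\av{b_N}$ and $N^{-1}\sum_{t\le N}\av{n_t}$ from above. By Jensen's inequality
\[
Nr^{\bar D}\le\bar D/r\,,
\]
so $\bar D\ge c\ln N$ for large $N$. With Eq.~(\ref{dist}) this proves Eq.~(\ref{r5}).

For the counter rule, $D_t=\av{H_t}+2\av{b_t}$. Here $H_t$ is at most the duration of the current cycle. Summing over the possible starting times of that cycle gives $\av{H_t}\le\sum_{s\ge1}\av{\ell\,1[\ell\ge s]}=\av{\ell^2}$. Also $b_t$ is at most the largest of the first $t$ depths, whose mean is at most $\kappa\ln t+C$ by Eq.~(\ref{depth}). So $d_t=O[(\ln t)/t]$, and 4) is proved. For comparison, at constant $m$ and $p=1-1/m$, Eqs.~(\ref{lindley}) and (\ref{dist}) give $d_t\asymp t^{-1/2}$.

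In conclusion, bounded feedback on the number of new tasks can raise the waiting-time exponent of the growing Barab\'asi queue from $3/2$ to $2$, and no further. It can likewise speed up the relaxation of the histogram from $t^{-1/2}$ to $(\ln t)/t$, and no further. One integer counter achieves both limits. For thresholds in $(1/2,1-1/M)$, the optimal coefficient of $\ln T$ in the truncated mean is fixed by ordinary percolation on the widest allowed tree. Rare large bursts can slow the divergence of this mean to $\ln^*T$, but no rule with linear growth removes it. Our estimates concern the tail $F(T)$, and the pointwise asymptotics of $P_W(\tau)$ under the counter rule remain to be determined.

\begin{thebibliography}{99}
\bibitem{bara} A.-L. Barab\'asi, Nature {\bf 435}, 207 (2005).
\bibitem{GL} G. Grinstein and R. Linsker, Phys. Rev. Lett. {\bf 97}, 130201 (2006); Phys. Rev. E {\bf 77}, 012101 (2008).
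\bibitem{GC} A. Gabrielli and G. Caldarelli, {\em Barab\'asi Queueing Model and Invasion Percolation on a tree}, arXiv preprint (July 2008).
\bibitem{NW} B. Nickel and D. Wilkinson, Phys. Rev. Lett. {\bf 51}, 71 (1983).
\bibitem{MKK} N. Masuda, J. S. Kim, and B. Kahng, {\em Priority queues with bursty arrivals of incoming tasks}, arXiv:0805.0841.
\bibitem{FS} M. Formentin and J. M. Swart, {\em The limiting shape of a full mailbox}, arXiv:1511.04261.
\bibitem{BH} Ph. Blanchard and M.-O. Hongler, {\em Human activity modeling and Barabasi's queueing systems}, arXiv:cond-mat/0608156, and references therein.
\bibitem{GC07} A. Gabrielli and G. Caldarelli, Phys. Rev. Lett. {\bf 98}, 208701 (2007).
\bibitem{Neely} M. J. Neely, IEEE J. Sel. Areas Commun. {\bf 24}, 1489 (2006).
\bibitem{QV} T. Qu and S. M. Varma, {\em Efficiency-Reward Trade-Off in Queues with Dynamic Arrivals}, arXiv:2602.00351.
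\bibitem{Little} J. D. C. Little, Oper. Res. {\bf 9}, 383 (1961).
\bibitem{Loynes} R. M. Loynes, Proc. Cambridge Philos. Soc. {\bf 58}, 497 (1962).
\end{thebibliography}
\end{document}
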